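# ON THE REMOVAL OF MULTIVARIATE RANDOM CENSORING: EXACT COMPLETE SAMPLES OF OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a random vector $X$ in $\mathbf R^d$ be censored from the right, coordinate by coordinate, by an independent vector $Y$, both laws being unknown and arbitrary. Let $T$ be a point with $\Pr\{X\wedge Y\ge T\}>0$, and let $\gamma=\Pr\{Y\ge T\}$. We show that randomized sequential rules, depending on neither law, can turn the censored observations into exactly i.i.d. copies of $X\wedge T$. A simple rule gives one copy for each observation at risk at $T$, in every dimension. For fixed $d$, a second rule gives $m$ copies from at most $(1+o(1))m/\gamma$ observations, a.s. If $X$ has a density that is positive just below $T$, no rule has a better asymptotic rate, even if it knows the law of $Y$. As applications we obtain a.s. uniform rates for kernel estimators of a bounded density over growing orthants and, for the data cut off at $T$, asymptotically efficient estimators of the integrals of bounded functions, without any smoothness assumption.

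*AMS subject classifications.* Primary: 62N02, 62B15; Secondary: 62G07, 62G20, 65C10.

*Key words and phrases:* Multivariate censoring, exact simulation, effective sample size, kernel density estimators, efficient estimation.

## 1. Introduction

Let $X=(X_1,\dots,X_d)$ and $Y=(Y_1,\dots,Y_d)$ be independent random vectors with laws $F$ and $G$. Minima and inequalities between vectors are understood coordinatewise. Set $Z=X\wedge Y$ and $\delta=(I_{X_j\le Y_j})_{j\le d}$. Write $O=o(X,Y)=(Z,\delta)$ for the censored observation and $Q$ for its law, and let $O_i$, $i\in\mathbf N$, be i.i.d. copies of $O$. For a fixed $T\in\mathbf R^d$ put

$$\alpha=\Pr\{X\ge T\},\qquad \gamma=\Pr\{Y\ge T\},\qquad \varepsilon=\Pr\{Z\ge T\}=\alpha\gamma. \tag{1.1}$$

We assume throughout that $\varepsilon>0$.

For $d=1$, Giné and Guillou (2001), continuing work of Diehl and Stute (1988), studied the Kaplan–Meier kernel density estimator with bandwidth $a_n$, essentially up to the point where $n\varepsilon_n$ individuals remain at risk. Under regularity conditions they bounded its uniform fluctuation by a multiple of $\sqrt{|\log(a_n\wedge\varepsilon_n)|/(n\varepsilon_na_n)}$. This is what one expects of an uncensored sample of size $n\varepsilon_n$. One may then ask whether such a sample is really present in the data, whether $n\varepsilon$ is its true size, and whether the answers persist for $d\ge2$.

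The last question is the difficult one, because the Kaplan–Meier estimator has no fully satisfactory multivariate analogue. A partially censored observation typically confines $X$ to a set of probability zero, in which no complete observation falls. Nonparametric maximum likelihood can therefore be inconsistent (Tsai, Leurgans and Crowley, 1986). The estimator of Dabrowska (1988) assigns negative mass (Pruitt, 1991), and neither it nor that of Prentice and Cai (1992) is efficient in general (Gill, van der Laan and Wellner, 1995). Van der Laan (1996) proved efficiency of a repaired likelihood estimator, under regularity conditions, when the censoring times are observed or discrete. Quale, van der Laan and Robins (2006) obtained efficiency at a working model.

By a *converter* we mean a rule that reads $O_1,O_2,\dots$ in order, may use independent random numbers, stops after an a.s. finite number $\nu_m$ of observations, and returns $m$ vectors that are exactly i.i.d. with the law of $X\wedge T$. Unless stated otherwise, the same rule must work for all $F$ and $G$ with $\varepsilon>0$. The number $\nu_m$ need not be independent of the output. If $G$ were known, keeping a completely observed value $x$ of $X\wedge T$ with probability $\gamma/\Pr\{Y\ge x\}$ would give $E\nu_m=m/\gamma$.

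We prove that this rate can be attained with no knowledge of $G$ and no smoothness. Theorem 3.4 gives a converter with

$$\nu_m\le\frac m\gamma\Big(1+\frac{C}{\varepsilon}\,m^{-1/(d+4)}\Big) \tag{1.2}$$

outside an event of probability at most $C\exp(-m^{1/(d+4)}/C)$, where $C$ depends only on $d$. By Theorem 3.5, the constant $1/\gamma$ is optimal as soon as $F$ has an absolutely continuous component accumulating at $T$ from below. The size $n\varepsilon$ also has a meaning. Theorem 2.2 gives a converter with $E\nu_m=m/\varepsilon$ in all dimensions, and Proposition 2.3 shows that in high dimension the first copy can cost that much, up to a constant. Section 4 contains the applications to density estimation and to efficient estimation.

The main new step is an exact simulation of the data that would have been seen if $Y$ had been rounded *upwards* to a grid. Such data contain information that was not observed, and we supply it from auxiliary samples made by the simple converter. Different cells of the grid can use independent parts of one auxiliary sample, and this makes the total cost negligible.

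Several ingredients have antecedents. Grids were used by van der Laan (1996), who rounds the censoring times downwards. Reduction to one dimension along a path goes back to Campbell and Földes (1982), and reweighting of the complete observations to Burke (1988). Lemma 2.1 reflects the classical relation between records and hazards (Shorrock, 1972), and is close to Efron's (1967) redistribution to the right. Exact simulation from an unknown law is the subject of Keane and O'Brien (1994). On finite spaces, Fotakis, Kalavasis and Tzamos (2022) obtain exact samples from pairwise comparisons, and Fotakis, Kalavasis, Kontonis and Tzamos (2021) answer statistical queries from coarse labels. I know of no published exact conversion of multivariate censored data.

## 2. A simple converter and other preparatory material

The observation $o(X\wedge T,Y\wedge T)$ is a function of $O$: replace $Z$ by $Z\wedge T$, and set $\delta_j=1$ whenever $Z_j\ge T_j$. We call these the *data cut off at $T$*, and from now on we assume $X\le T$ and $Y\le T$.

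When constructing converters we also break ties. Attach to each $X_j<T_j$ an independent tag uniform on $(0,1)$, attach to each $Y_j<T_j$ one uniform on $(1,2)$, and order tagged values lexicographically. The indicators $\delta_j$ do not change, and the statistician, knowing $\delta_j$, can generate the tag of $Z_j$. The $j$-th axis becomes the densely ordered set $\big((-\infty,T_j)\times(0,2)\big)\cup\{T_j\}$, on which $X_j$ and $Y_j$ have no atom other than $T_j$. Thus a.s. they tie only at $T_j$, and their roles are symmetric. Tags are erased from the final output.

We use two elementary facts repeatedly. First, suppose that we read from several independent i.i.d. sequences, always taking the first unread term of a sequence chosen on the basis of the past. Then, given the past, the unread terms still have their original joint law. In particular, a rule described in terms of several independent sequences of observations can be run on a single one, by giving the next observation to whichever part of the rule asks for it. Second, a binomial variable $\beta$ with mean $\lambda$ satisfies

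$$\Pr\{|\beta-\lambda|>t\lambda\}\le2e^{-t^2\lambda/3},\qquad 0<t\le1. \tag{2.1}$$

**Lemma 2.1.** *Let $\xi$ and $\zeta$ be independent variables in a linearly ordered space with measurable order and largest element $\infty$. Assume $a=\Pr\{\xi=\infty\}>0$ and $b=\Pr\{\zeta=\infty\}>0$. For i.i.d. copies $(\xi_i,\zeta_i)$, put $M_i=\max_{l\le i}(\xi_l\wedge\zeta_l)$, with $M_0=-\infty$ below all values, and*

$$\tau=\min\{i:\ M_{i-1}<\zeta_i\le\xi_i\}.$$

*Then $E\tau=1/a$ and $\Pr\{\zeta_\tau=\infty\}=b$.*

**Proof.** The time $\tau$ is at most the first $i$ with $\xi_i=\zeta_i=\infty$. Hence it is finite, and $M_i<\infty$ on $\{\tau>i\}$. Let $R(s)=\Pr\{\xi>s\}$, $S(s)=\Pr\{\zeta>s\}$, and let $V_i=1/S(M_i)$ on $\{\tau>i\}$ and $V_i=0$ otherwise. On $\{\tau>i\}$, with $s=M_i$, the conditional expectation of $V_{i+1}$ given the past is

$$\frac{1-R(s)S(s)}{S(s)}+E\frac{I_{s<\xi<\zeta}}{S(\xi)}=V_i-R(s)+\big(R(s)-a\big)=V_i-a.$$

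So $EV_i-EV_{i+1}=a\Pr\{\tau>i\}$. Since $V_0=1$ and $EV_i\le\Pr\{\tau>i\}/b\to0$, summation gives $aE\tau=1$. Finally, $\Pr\{\zeta_\tau=\infty\}=\sum_{i\ge0}\Pr\{\tau>i\}\,ab=b$. □

For $w\le T$, $w\ne T$, let $e(w)=(j,w_j)$, where $j$ is the first index with $w_j<T_j$. Order these pairs lexicographically and put $e(T)=\infty$. Then $e(Z)=e(X)\wedge e(Y)$. Moreover, if $e(Z)=(j,Z_j)$, then a.s. $e(Y)\le e(X)$ if and only if $\delta_j=0$.

The *simple converter* holds at most one candidate, together with a level. It starts without a candidate and treats each observation as follows.

1. If $Z=T$, it outputs the candidate, or $T$ if there is none, and starts afresh.
2. If $Z\ne T$, there is no candidate and all $\delta_j=1$, then $Z$ becomes the candidate, with level $-\infty$.
3. If $Z\ne T$, there is already a candidate $x\le Z$, and $e(Z)=(j,Z_j)$ exceeds the level, then the candidate is dropped if $\delta_j=0$, and the level is raised to $e(Z)$ if $\delta_j=1$.

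In all other cases it does nothing.

**Theorem 2.2.** *For all $d$, $F$ and $G$ with $\varepsilon>0$, the outputs of the simple converter are i.i.d. with law $F$. The $m$-th is delivered at the $m$-th observation with $Z=T$. In particular $E\nu_m=m/\varepsilon$ and*

$$\Pr\{\nu_m>n\}\le2e^{-n\varepsilon/12}\qquad\text{if } m\le n\varepsilon/2. \tag{2.2}$$

*Interchanging $X$ and $Y$ gives i.i.d. vectors with law $G$ at the same cost.*

**Proof.** Suppose that $x$ has just become the candidate. Among the later observations only those with $Z\ge x$ affect it, and conditionally on $Z\ge x$ the vectors $X$ and $Y$ are independent. Apply Lemma 2.1 to these observations, with $\xi=e(X)$ and $\zeta=e(Y)$. The fate of $x$ is decided at time $\tau$, and $x$ is output exactly when $\zeta_\tau=\infty$. This has probability $\gamma/\Pr\{Y\ge x\}$.

Call a *round* the reading of one observation in the absence of a candidate, followed by the decision on the candidate if one is created. The rounds are i.i.d. A round outputs $T$ with probability $\varepsilon=\gamma F\{T\}$, and it outputs a point of $dx$, $x\ne T$, with probability

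$$\Pr\{Y\ge x\}F(dx)\,\frac{\gamma}{\Pr\{Y\ge x\}}=\gamma F(dx).$$

The outputs are therefore i.i.d. with law $F$. The remaining assertions follow from rule 1, inequality (2.1) and symmetry. □

The next proposition shows that ignorance of $G$ can be costly. Its proof adapts the construction of Robins and Ritov (1997).

**Proposition 2.3.** *Let $0<\alpha,\gamma\le1/2$ and $d\ge\varepsilon^{-2}$. For every converter there are $F$ and $G$ satisfying (1.1) for which $E\nu_1\ge1/(512\,\varepsilon)$.*

**Proof.** By translation take $T=(4,\dots,4)$. Let $r,s\in\{0,1\}^{d-1}$. With probability $\alpha$ let $X=T$. Otherwise choose $w$ uniformly from $\{1,\dots,d-1\}$, and let $X_w=2+s_w$, the other coordinates being $0$. Let $Y$ equal $T$, $y^r$ or $(-1,\dots,-1)$ with probabilities $\gamma,\gamma,1-2\gamma$, where $y^r=(4-3r_1,\dots,4-3r_{d-1},1)$.

Consider two priors, in both of which the pairs $(r_j,s_j)$ are i.i.d. and $r_j$ is a fair bit. In the first, $s_j=r_j$. In the second, $s_j$ is $1-r_j$ times an independent fair bit. Under either prior, an observation with index $w$ and $Y\ne(-1,\dots,-1)$ shows in coordinate $w$ an uncensored $2$, an uncensored $3$ or a censored $1$ with probabilities $1/2,1/4,1/4$. Its other coordinates are uncensored zeros.

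The first $n$ observations can thus be coupled under the two priors, unless two of them share an index or one has $X=T$ and $Y=y^r$. These exceptions have probability at most $n^2/d+n\varepsilon$. On the other hand, the output has a coordinate equal to $3$ with probability $(1-\alpha)/2$ under the first prior and $(1-\alpha)/4$ under the second. Hence, under the first prior,

$$\Pr\{\nu_1>n\}\ge\frac18-n\varepsilon-\frac{n^2}d.$$

For $n=\lfloor1/(32\varepsilon)\rfloor$ this is at least $1/16$, so that $E\nu_1\ge(n+1)/16$ for some $r,s$. □

We need one more tool. A *tree of sets* is a finite rooted tree of measurable sets whose root is the whole space, and in which each node other than a leaf is the disjoint union of its children. Given a sequence $(\xi_i)$, the *stream* of a leaf is the subsequence of the terms lying in it. The stream of any other node $A$ lists, for the successive terms lying in $A$, the child that contains them. The sequence can be rebuilt from its streams by successive *descents*: start at the root, move to the child named by the first unread entry of the current stream, and on reaching a leaf take its first unread entry.

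**Lemma 2.4.** *If the $\xi_i$ are i.i.d. with law $P$, the streams of the nodes of positive probability are independent i.i.d. sequences, the law of an entry at $A$ being the one induced by $P(\cdot\,|A)$. Conversely, descents through independent streams with these laws give an i.i.d. sequence with law $P$.*

**Proof.** Each descent reads fresh entries. Given the preceding descents, it reaches a leaf $A$ with probability $P(A)$ and then returns a point with law $P(\cdot\,|A)$. This proves the second assertion. The streams of the rebuilt sequence are a.s. the given ones, which proves the first. □

## 3. The order of magnitude of $\nu_m$

Up to the end of the proof of Theorem 3.4, $C$ and $c$ denote positive constants depending only on $d$. Fix $m$ and set

$$L=2\vee\lceil m^{1/(d+4)}\rceil,\qquad\theta=1/L,\qquad\text{so that } m\ge cL^{d+4}. \tag{3.1}$$

An event is *negligible* if its probability is at most $Ce^{-cL}$. A union of $CL^C$ such events is again negligible. A *pool* is an i.i.d. sequence produced on demand by Theorem 2.2. Different pools use different observations and are independent.

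Draw $L^2$ copies of $X$ and $L^2$ copies of $Y$ from two pools. On the $j$-th axis, mark those order statistics of ranks $L,2L,\dots$ of either sample that lie below $T_j$. They divide the part of the axis below $T_j$ into at most $2L+1$ intervals, each marked point belonging to the interval on its right. These are the *proper cells*, and $\{T_j\}$ is one more cell. Number the cells in increasing order and let $k_j(x)$ be the number of the cell containing $x_j$. A *box* is a product of $d$ cells. The grid is *fine* if, for every $j$, each proper cell has probability at most $2\theta$ for both $X_j$ and $Y_j$.

**Lemma 3.1.** *Outside a negligible event, the grid is fine.*

**Proof.** The interior of a proper cell contains fewer than $L$ points of either sample. Its end points are sample points, $-\infty$ or $T_j$, which leaves at most $CL^4$ choices. Condition on one choice of end points. If the interval between them has probability greater than $2\theta$ for $X_j$, the number of points of the first sample in it dominates a binomial variable with parameters $L^2-2$ and $2\theta$. By (2.1), it is less than $L$ only on a negligible event. The same applies to $Y_j$, and points below $T_j$ carry no mass. □

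We now condition on the grid. All statements about laws will hold for every grid; fineness matters only for costs.

To avoid very small probabilities, we add some artificial mass. Choose two points in each proper cell. Let $U$ be the uniform law on the vectors in which each coordinate is either $T_j$ or the upper chosen point of a proper cell. Define $V$ in the same way with the lower points. Put

$$F'=(1-\theta)F+\theta U,\qquad G'=(1-\theta)G+\theta V,\qquad P'=F'\times G'.$$

A vector drawn from $U$ carries a flag, which we regard as part of it. Pools for $F$ and $G$ provide pools for $F'$ and $G'$ at no greater cost. We have

$$F'(\text{box})\ge\mu:=\theta(2L+2)^{-d}\ \text{ for every box},\qquad G'\{T\}\ge(1-\theta)\gamma. \tag{3.2}$$

If the grid is fine, proper cells have mass at most $3\theta$ under the marginals of $F'$ and $G'$.

The box containing $x$ can be found by asking whether $k_1(x)=1$, whether $k_1(x)=2$, and so on until the answer is yes, and then doing the same for the other coordinates in order. This defines a tree of sets $\mathcal T$ whose leaves are the boxes. The question whether $k_j(x)=k$ is asked at the nodes

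$$A=\{x:\ k_i(x)=k_i\ \text{for } i<j,\ \ k_j(x)\ge k\}. \tag{3.3}$$

With this node we associate the set

$$A^\uparrow=\{y:\ k_i(y)\ge k_i\ \text{for } i<j,\ \ k_j(y)\ge k\}.$$

For the box $A$ with indices $k_1,\dots,k_d$ we put $A^\uparrow=\{y:k_i(y)\ge k_i,\ i\le d\}$. Every node contains a box, and every $A^\uparrow$ contains $T$.

For $0\le j\le d$ define the *report* $\rho_j(x,y)$ as follows. If there is an $i\le j$ with $k_i(x)>k_i(y)$, take the first such $i$. The report is then *closed*, and consists of

$$k_1(x),\dots,k_{i-1}(x),\ k_i(y).$$

Otherwise the report is *open*. It then consists of $x_1,\dots,x_j$, the censored observations of the coordinates $l>j$, and the presence or absence of the flag. Thus $\rho_0$ is the usual observation together with the flag, while in $\rho_d$ all the censoring times have been rounded upwards.

**Lemma 3.2.** *One can produce, without knowing $F$ or $G$, an i.i.d. sequence with the law of $\rho_d$ under $P'$. If the grid is fine and $N\ge m$, then outside a negligible event its first $N$ terms require at most $N+C\theta N/\varepsilon$ observations.*

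**Proof.** We construct i.i.d. sequences of reports $\rho_0,\rho_1,\dots,\rho_d$ in turn, with new pools at each stage. We shall use $3d+2$ pools and at most $N$ other observations. By (2.2), it suffices to show that outside a negligible event at most $C\theta N$ terms of each pool are needed.

To produce $\rho_0$, decide independently whether $x$ and $y$ are to be artificial. If neither is, read an observation. Otherwise form the pair from $U$, $V$ and a pool for $F$ or $G$, as required, and censor it. By (2.1) this respects the bound on the pools.

*Passage from $\rho_{j-1}$ to $\rho_j$.* If $\rho_{j-1}$ is closed, or is open with $\delta_j=1$, then it determines $\rho_j$. It remains to treat the event

$$\Omega_j=\{k_i(x)\le k_i(y)\ \text{for } i<j,\ \ y_j<x_j\}.$$

On $\Omega_j$ we retain from the report only $t=y_j$ and $k_i=k_i(x)$, $i<j$. Let $k=k_j(y)$, which is the number of a proper cell, and let $A$ be the node (3.3). Once $k_1,\dots,k_{j-1}$ are fixed, the conditions on the first $j-1$ coordinates read $k_i(x)=k_i$ and $k_i(y)\ge k_i$, so they constrain $x$ and $y$ separately. Therefore, given $\Omega_j$ and the retained data, $x$ has law

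$$F'(\,\cdot\mid A\cap\{x_j>t\}). \tag{3.4}$$

Take a pool for $F'$. For each such node $A$, form a sequence $W_A$ from the successive terms $x'$ of the pool lying in $A$, writing down $x'_j$ if $k_j(x')=k$ and only the word "beyond" otherwise. In the tree $\mathcal T$ cut after the questions on coordinate $j$, the sequence $W_A$ is a function of the stream of $A$ and the stream of the leaf $A\cap\{x:k_j(x)=k\}$. Different nodes $A$ involve different streams. By Lemma 2.4 the $W_A$ are therefore independent i.i.d. sequences, although they come from one pool.

Read $W_A$ until the entry is either "beyond" or a value greater than $t$. By (3.4), the first case has exactly the conditional probability of $\{k_j(x)>k\}$. In that case issue the closed report $(k_1,\dots,k_{j-1},k)$. This reproduces the law of $\rho_j$ restricted to $\Omega_j\cap\{k_j(x)>k_j(y)\}$.

For each $k$, the second case has total probability $r=P'(R_k)$, where

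$$R_k=\Omega_j\cap\{k_j(x)=k_j(y)=k\}.$$

In this case forget everything but $k$, take a fresh pair with law $P'(\cdot\,|R_k)$, and issue its report $\rho_j$. To obtain such pairs, split two more pools, one for $F'$ and one for $G'$, according to the value of $k_j$. Match the two streams of cell $k$ term by term, and keep the pairs that lie in $R_k$. By Lemma 2.4 these supplies are i.i.d., and independent for different $k$.

The issued report has the law of $\rho_j$. Each report uses fresh entries, so the issued reports are i.i.d.

*Cost of the sequences $W_A$.* Fix $A$ and let $D$ be the number of entries of $W_A$ read for one report. When the report leads to $A$ and $t$, the variable $D$ is geometric with parameter

$$\pi=F'(A\cap\{x_j>t\})/F'(A).$$

Otherwise $D=0$. The numerator of $\pi$ also appears as a factor in the probability of being led to $A$ and $t$, and it cancels:

$$ED=F'(A)\,G'\big(A^\uparrow\cap\{y:k_j(y)=k\}\big)\le3\theta F'(A). \tag{3.5}$$

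The set $A\cap\{x_j>t\}$ contains a box, so $\pi\ge s:=\mu/F'(A)$. For a geometric variable with such a parameter, the generating function at $(1-s/2)^{-1}\ge e^{s/2}$ equals $\pi/(\pi-s/2)\le1+s/\pi$. Hence

$$Ee^{sD/2}\le1+sED\le e^{3\theta\mu}.$$

It follows that $N$ reports use more than $8\theta NF'(A)$ entries with probability at most $e^{-\theta\mu N}$. Since $\theta\mu N\ge cL$, this is negligible. By (2.1), outside a negligible event the first $\lceil16\theta N\rceil$ terms of the pool include at least $8\theta NF'(A)$ terms in $A$. There are at most $CL^d$ nodes, so these terms suffice for all nodes at once.

*Cost of the pairs.* Let $p,q\le3\theta$ be the masses of cell $k$ under the $j$-th marginals of $F'$ and $G'$. Counting only artificial pairs, we get

$$pq\ge r\ge\theta^2\,2^{-d}(2L+2)^{-2},$$

so $Nr\ge cL$ by (3.1). By (2.1), the following statements hold outside a negligible event:

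- at most $2Nr$ pairs from $R_k$ are requested;
- the first $\lceil4Npq\rceil$ matched pairs of cell $k$ include at least $2Nr$ from $R_k$;
- these matched pairs come from the first $C\theta N$ terms of the two pools, because $pq\le3\theta(p\wedge q)$.

A union bound over $k$ and $j$ completes the proof. □

**Lemma 3.3.** *From an i.i.d. sequence of reports $\rho_d$ one can produce, without knowing $F$ or $G$, an i.i.d. sequence with law $F$. There is a nonrandom integer $N$, with $m\le N\le(1+C\theta)m/\gamma$, such that outside a negligible event its first $m$ terms require at most $N$ reports.*

**Proof.** Say that $(x,y)$ *reaches* the node $A$ of $\mathcal T$ if $(x,y)\in A\times A^\uparrow$. The report $\rho_d(x,y)$ tells which nodes are reached and the answer to the question at each of them. If a box is reached, it also gives $x$ with its flag.

Form a tree of sets of pairs as follows. Split $A\times A^\uparrow$ into the sets $A'\times A^\uparrow$, where $A'$ runs over the children of $A$. Split each of these into $A'\times A'^\uparrow$ and a remaining leaf. Apply Lemma 2.4 to this tree and to i.i.d. pairs with law $P'$. The successive answers at the nodes reached, and the successive values of $x$ in the boxes reached, form independent i.i.d. sequences. Conditionally on $A\times A^\uparrow$, the law of $x$ is $F'(\cdot\,|A)$.

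These sequences are computable from the reports, and they have the joint law of the streams in $\mathcal T$ of an i.i.d. sequence with law $F'$. Descents through them give such a sequence. Deleting its flagged terms leaves an i.i.d. sequence with law $F$.

Put

$$m'=\lceil(1+4\theta)m\rceil,\qquad N=\Big\lceil\frac{(1+\theta)m'}{(1-\theta)^2\gamma}\Big\rceil.$$

We use (2.1), noting that $\theta^2\mu m\ge cL$. Outside a negligible event, $m'$ descents give at least $m$ unflagged terms, and they visit each node $A$ at most $(1+\theta)m'F'(A)$ times. By (3.2), a report reaches $A$ with probability at least $(1-\theta)\gamma F'(A)$. So, outside a negligible event, the first $N$ reports supply each node $A$ with at least $(1-\theta)^2\gamma NF'(A)$ entries, which is enough. □

We can now prove the main result.

**Theorem 3.4.** *For all $d$, $T$ and $m$ there is a converter such that, for all $F$ and $G$ with $\varepsilon>0$,*

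$$\Pr\Big\{\nu_m>\frac m\gamma\Big(1+\frac C\varepsilon\,m^{-1/(d+4)}\Big)\Big\}\le C\exp\big(-m^{1/(d+4)}/C\big), \tag{3.6}$$

*where $C$ depends only on $d$.*

**Proof.** Choose the grid, and feed the reports of Lemma 3.2, on demand, to the rule of Lemma 3.3. Every request is met in finite time a.s. For every grid the outputs are i.i.d. with law $F$, so this also holds unconditionally.

Take $N$ from Lemma 3.3. The grid uses $2L^2\le C\theta N$ terms from pools. By (2.2) and the three lemmas, outside a negligible event

$$\nu_m\le N+\frac{C\theta N}{\varepsilon}\le\frac m\gamma\Big(1+\frac{C\theta}\varepsilon\Big).\qquad\square$$

Let $n$ be at least the right side of (1.2), and interrupt the converter after $n$ observations if it has not finished. This maps $n$ censored observations to $m$ complete ones, with an error in total variation bounded by the right side of (3.6). Consequently, every statistical procedure for $m$ copies of $X\wedge T$, with loss in $[0,1]$, has a counterpart for censored data whose risk is larger by at most that amount.

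Next we show that $1/\gamma$ is the correct constant.

**Theorem 3.5.** *Assume that the absolutely continuous part of $F$ charges the open box $(s,T)$ for every $s<T$. Consider any sequence of converters, which may depend on $G$ and need be exact only for this $G$. For each $0<\eta<1$ there is a $b>0$, depending on $F$, $G$ and $\eta$, such that*

$$\Pr\{\nu_m\le(1-\eta)m/\gamma\}\le3e^{-bm}\qquad\text{for all } m. \tag{3.7}$$

**Proof.** Since $\Pr\{Y>s\}\downarrow\gamma$ as $s\uparrow T$, we can choose $s<T$ with $(1-\eta)\Pr\{Y>s\}\le(1-\eta/2)\gamma$. There is a set $D\subset(s,T)$ of positive Lebesgue measure on which $F$ dominates $2h$ times Lebesgue measure, for some $h>0$. By continuity of translation in $L_1$, the set $\bigcap_{\sigma\in\{0,1\}^d}(D-t\sigma)$ has positive measure for small $t>0$. Let $D_0$ be a subset of it of positive measure and diameter less than $t$, and put

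$$F_1(dx)=F(dx)+h\sum_{\sigma\in\{0,1\}^d}(-1)^{\sigma_1+\dots+\sigma_d}I_{D_0+t\sigma}(x)\,dx.$$

The translates are disjoint. So $F_1\ne F$ is a probability measure with $1/2\le dF_1/dF\le3/2$, and the corresponding law $Q_1$ of the observations satisfies the same bounds relative to $Q$.

Integrating out any one coordinate annihilates $F_1-F$. If $y_j\le s_j$ for some $j$, then $o(x,y)$ does not depend on $x_j$ for $x\in(s,T)$, and hence $o(X,y)$ has the same law under $F$ and $F_1$. Let $\kappa=\int\log(dF/dF_1)\,dF>0$. Convexity of the Kullback–Leibler divergence and the data processing inequality give

$$\int\log(dQ/dQ_1)\,dQ\le\kappa\Pr\{Y>s\}.$$

Let $n=\lfloor(1-\eta)m/\gamma\rfloor$, denote the outputs by $X_i^*$, and set

$$\ell=\sum_{i\le n}\log\frac{dQ}{dQ_1}(O_i),\qquad\ell^*=\sum_{i\le m}\log\frac{dF}{dF_1}(X_i^*).$$

Under $F$ these are sums of bounded i.i.d. variables, with $E\ell\le(1-\eta/2)m\kappa$ and $E\ell^*=m\kappa$. By Hoeffding's inequality, the events $\{\ell>(1-\eta/3)m\kappa\}$ and $\{\ell^*<(1-\eta/6)m\kappa\}$ have exponentially small probability.

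The part of $\{\nu_m\le n\}$ on which neither occurs depends only on $O_1,\dots,O_n$ and the auxiliary random numbers. By a change of measure, its probability is at most

$$e^{(1-\eta/3)m\kappa}\,{\Pr}_{F_1}\{\ell^*\ge(1-\eta/6)m\kappa\}\le e^{-\eta m\kappa/6}.$$

The last step uses exactness under $F_1$, which gives $E_{F_1}e^{\ell^*}=1$. □

**Corollary 3.6.** *A single rule produces, for all $F$ and $G$ with $\varepsilon>0$, an infinite i.i.d. sequence of copies of $X\wedge T$ with $\limsup_m\nu_m/m\le1/\gamma$ a.s. Under the hypothesis of Theorem 3.5, $\nu_m/m\to1/\gamma$ a.s.*

**Proof.** Run the converters of Theorem 3.4 for blocks of $1,2,3,\dots$ outputs, one after another. By (3.6) and Borel–Cantelli, the $l$-th block costs at most $(1+o(1))l/\gamma$ observations a.s. This gives the upper bound, and (3.7) with Borel–Cantelli gives the lower one. □

## 4. Density estimators and efficient estimators

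We first return to the problem of Giné and Guillou. Since the corner now varies with $n$, in the next corollary $X$ and $Y$ are the original vectors. Assume that $X$ has a bounded density. Let $K$ be a product of $d$ continuous probability densities of bounded variation that vanish outside $[-1,1]$. Let $T_n$ be nonrandom points with

$$\Pr\{Z\ge T_n\}\ge\varepsilon_n>0,\qquad\Pr\{Y\ge T_n\}\ge\gamma_n\ge\varepsilon_n.$$

Given converted copies $X_1^*,\dots,X_{m_n}^*$ of $X\wedge T_n$, put

$$f_n^*(t)=\frac1{m_na_n^d}\sum_{i\le m_n}K\Big(\frac{t-X_i^*}{a_n}\Big),\qquad\bar f_n(t)=\frac1{a_n^d}EK\Big(\frac{t-X}{a_n}\Big).$$

**Corollary 4.1.** *Either use Theorem 2.2 with $m_n=\lfloor n\varepsilon_n/2\rfloor$ or, if $n\varepsilon_n^{d+5}\to\infty$, use Theorem 3.4 with $m_n=\lfloor n\gamma_n/2\rfloor$. Assume $a_n\to0$ and $m_na_n^d/\log n\to\infty$. Then a.s. the first $n$ observations suffice for all large $n$, and*

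$$\sup_{t<T_n-(a_n,\dots,a_n)}|f_n^*(t)-\bar f_n(t)|=O\bigg(\sqrt{\frac{\log n}{m_na_n^d}}\bigg)\quad\text{a.s.} \tag{4.1}$$

**Proof.** The probabilities that more than $n$ observations are needed are summable, by (2.2) or (3.6). For the points $t$ in (4.1), the kernel takes the same value at $X$ and at $X\wedge T_n$.

Proposition 2.2 of Giné and Guillou (2001) gives the following for a measurable VC class bounded by $M$, with variances at most $\sigma^2\le M^2/4$. There is a constant $C_0$, depending only on the VC characteristics, such that the supremum of the absolute centered sums of $m$ i.i.d. terms exceeds $u$ with probability at most $C_0\exp(-u^2/(C_0m\sigma^2))$ whenever

$$C_0\big[M\log(M/\sigma)+\sigma\sqrt{m\log(M/\sigma)}\,\big]\le u\le m\sigma^2/M.$$

The translates and dilations of $K$ form such a class (Nolan and Pollard, 1987). Take for $\sigma^2$ a constant times $a_n^d$, and for $u$ a large constant times $\sqrt{m_na_n^d\log n}$. The resulting probabilities are summable, and Borel–Cantelli gives (4.1). □

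For $d=1$ and bandwidths decreasing like a power of $n$, the first choice of $m_n$ gives the rate of Giné and Guillou, though for a different estimator. The second gives a faster rate when $\varepsilon_n/\gamma_n\to0$.

A converted sample does not retain all the information in the data. It can, however, be used to correct an estimator that does. Fix $T$ again and consider the data cut off at $T$. Let $\phi$ be measurable with $|\phi|\le1$, for instance the indicator of an orthant. Write $F\phi=\int\phi\,dF$, and let $\|\cdot\|$ denote $L_2$ norms.

On the centered functions in $L_2(F)$ define the score operator $Bh=E[h(X)\,|\,O]$, whose adjoint is $B^*u=E[u(O)\,|\,X]$. Since $X$ is observed when $X\le Y$, we have $\|Bh\|^2\ge\gamma\|h\|^2$. Hence we may put

$$h_0=(B^*B)^{-1}(\phi-F\phi),\qquad u_0=Bh_0,\qquad\text{with }\ \|h_0\|\le1/\gamma\le1/\varepsilon.$$

The function $u_0$ is the efficient influence function for $F\phi$ when $G$ is known (van der Vaart, 1998, Section 25.5).

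Given $O$ and $Y$, the law of $X$ is its law given the uncensored coordinates, conditioned further on the other coordinates exceeding their observed censoring times. This law depends only on $O$. Thus $u_0(O)=E[h_0(X)\,|\,O,Y]$, and

$$E[u_0(O)\,|\,X]=\phi(X)-F\phi,\qquad E[u_0(O)\,|\,Y]=0. \tag{4.2}$$

By the second identity, $u_0$ is orthogonal to the scores for $G$. So it is also the efficient influence function when $G$ is unknown.

**Theorem 4.2.** *There are randomized estimators $\hat\phi_n$, based on $O_1,\dots,O_n$, such that for all $F$ and $G$ with $\varepsilon>0$,*

$$\hat\phi_n-F\phi=\frac1n\sum_{i=1}^nu_0(O_i)+o_P(n^{-1/2}). \tag{4.3}$$

*They are therefore asymptotically efficient in the model of the data cut off at $T$.*

**Proof.** For $u\in L_2(Q)$ set

$$v_1(u)=\operatorname{Var}\big(E[u(O)|X]-\phi(X)\big),\qquad v_2(u)=\operatorname{Var}\big(E[u(O)|Y]\big),$$

$$J(u)=\|u\|^2+2\varepsilon^{-1}\sqrt{v_1(u)}.$$

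These functionals are continuous, and $v_1(u_0)=v_2(u_0)=0$ by (4.2). Since $h_0$ is centered,

$$|\langle u_0,u-u_0\rangle|=\big|E\,h_0(X)\big(E[u(O)|X]-\phi(X)\big)\big|\le\varepsilon^{-1}\sqrt{v_1(u)}.$$

Expanding $\|u\|^2$ about $u_0$ then gives

$$J(u)\ge J(u_0)+\|u-u_0\|^2. \tag{4.4}$$

*A pilot estimate.* Let $u_1,u_2,\dots$ list the rational simple functions on a countable algebra generating the Borel sets, with repetitions so that $|u_i|\le i$. They are dense in $L_2(Q)$ for every $Q$. By Theorem 2.2, produce $\lceil\sqrt n\rceil$ copies of each of $X$ and $Y$. Let $\hat v_1,\hat v_2,\hat J$ be obtained by substituting their empirical laws for $F$ and $G$, also in $\varepsilon$. If the estimate of $\varepsilon$ is zero, replace it by $1$.

For $i\le\log n$, the quantities $\varepsilon$, $\|u_i\|^2$, $v_1(u_i)$ and $v_2(u_i)$ are integrals of kernels of size $O(\log^2n)$ against products of at most four factors $F$ or $G$. Their empirical versions have root mean square errors $O(n^{-1/4}\log^2n)$. With probability tending to one, all these errors are thus at most $n^{-1/5}$. Hence $\max_{i\le\log n}|\hat J(u_i)-J(u_i)|\to0$ in probability.

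Let $\hat u$ minimize $\hat J(u_i)$ over $i\le\log n$. By density and (4.4), $\|\hat u-u_0\|\to0$ in probability. Therefore

$$p_n=\hat v_1(\hat u)+\hat v_2(\hat u)+2n^{-1/5}$$

tends to zero in probability, and it is at least $v_1(\hat u)+v_2(\hat u)$ with probability tending to one.

*The correction.* Put $N=\lceil n\sqrt{p_n}\rceil$, so that $N\ge n^{9/10}$ and $N=o_P(n)$. Produce $N$ new copies $X_i^*$ of $X$ and, independently, $N$ new copies $Y_l^*$ of $Y$. Define

$$\Delta_n=\frac1{N^2}\sum_{i,l\le N}\Big(\phi(X_i^*)-\hat u\big(o(X_i^*,Y_l^*)\big)\Big).$$

Because the copies are exact, the conditional mean of $\Delta_n$ given the pilot is exactly $F\phi-Q\hat u$. By Hoeffding's decomposition, its conditional variance is at most

$$\frac{v_1(\hat u)+v_2(\hat u)}N+\frac{\|\hat u\|^2}{N^2}=o_P(1/n).$$

Let $\nu$ be the total number of observations read so far. It is a stopping time, and $\nu=o_P(n)$ by Theorem 2.2. Set $\hat\phi_n=0$ if $\nu\ge n$, and otherwise

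$$\hat\phi_n=\Delta_n+\frac1{n-\nu}\sum_{\nu<i\le n}\hat u(O_i).$$

Given the past, the observations after $\nu$ are i.i.d. with law $Q$. As $\|\hat u-u_0\|\to0$ in probability, Chebyshev's inequality gives

$$\hat\phi_n-F\phi=\frac1{n-\nu}\sum_{\nu<i\le n}u_0(O_i)+o_P(n^{-1/2}).$$

Finally, $\sum_{i\le\nu}u_0(O_i)=o_P(\sqrt n)$ by Kolmogorov's maximal inequality, and (4.3) follows. □

The exponent $1/(d+4)$ in (3.6) has not been optimized, and no rate is claimed for the remainder in (4.3). In Theorem 3.4, the condition $\Pr\{X\ge T\}>0$ serves only to produce the pools. Whether the rate $1/\gamma$ can be attained without it in a fixed dimension $d\ge2$ is left open. So is the question whether, for fixed $\varepsilon$, the relative error in (1.2) can be made to tend to zero uniformly in $d$.
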